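# Almost quadratic change of order to shape position for ideals of low regularity, via generic projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lexicographic Gröbner basis of a zero-dimensional ideal of degree $D$ in shape position can be read from the Hermite normal form (HNF) of a univariate polynomial matrix. In two variables, Berthomieu, Neiger and Passe sped up this approach by means of displacement structure. In many variables, the best known cost is still essentially that of multiplying two $D\times D$ matrices. We bring the exponent arbitrarily close to $2$ when the number of variables and the regularity of the ideal are in $D^{o(1)}$. The input is either the multiplication matrices, over any field, or a degree reverse lexicographic basis. The second case requires zero or large characteristic, and a constant number of generic linear forms adjoined as new variables. The algorithms are Las Vegas. The exponent $2$ relies on recent bounds for rectangular matrix multiplication; with classical multiplication, we get $5/2$ in place of $3$. The main step is to show that a generic projection to a space of constant dimension yields a multi-Hankel matrix of size close to $D$ which describes the whole quotient algebra.

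**Keywords.** Gröbner basis; change of order; Hermite normal form; multi-Hankel matrix.

## 1 Introduction

Let $\mathcal I\subseteq\mathbb K[x_1,\dots,x_n]$ be a zero-dimensional ideal of degree $D\ge2$. It is in *shape position* if its reduced lexicographic Gröbner basis has the form
$$\mu(x_n),\quad x_{n-1}-h_{n-1}(x_n),\quad\dots,\quad x_1-h_1(x_n).$$
This basis is usually obtained from the degree reverse lexicographic (DRL) basis by a change of order. Let $\omega$ be a feasible exponent for square matrix multiplication. The FGLM algorithm [11] costs $O(nD^3)$ operations in $\mathbb K$. Under stability assumptions on the leading monomials, this drops to $\tilde O(nD^\omega)$ [10, 21].

The sparse variant [12] costs $O(tD^2)$, where $t$ is the number of standard monomials not divisible by the last variable; see also [18]. Berthomieu, Neiger and Safey El Din [5] extract from the DRL basis a $t\times t$ polynomial matrix $P$ whose HNF contains the lexicographic basis. A general HNF algorithm [20] then gives $\tilde O(t^{\omega-1}D)$, the best bound we know of for this problem.

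Berthomieu, Neiger and Passe [4] showed that small displacement rank makes leading submatrices of the HNF cheaper to compute, and applied this to bivariate ideals. Their matrix consists of Toeplitz blocks, which is specific to two variables. By contrast, they treat the matrix $P$ of [5] as unstructured. This raises the question of whether structure can help in many variables, where the problem is hardest.

To be precise, let $\delta$ be the *regularity* of $\mathcal I$: the least integer such that the polynomials of degree less than $\delta$ span the quotient. The reduced DRL basis has degree at most $\delta$, and $t\ge D/\delta$. Hence, if $\delta\in D^{o(1)}$, all the bounds above are at least $D^{\omega-o(1)}$. This is the usual situation when the number of variables grows, as in the following two families.

- For $n$ equations of degree $d\ge2$ with no solution at infinity, $D=d^n$ and $\delta=n(d-1)+1$.
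- For the maximal minors of a $k\times(k+n-1)$ matrix of generic affine forms, $D=\binom{k+n-1}{n}$ and $\delta=k$.

Both $n$ and $\delta$ are in $D^{o(1)}$ when $n\to\infty$ in the first family, and when $\min(k,n)\to\infty$ in the second.

In this regime, we replace $\omega$ by any $\theta\ge2$ such that a $D\times D$ matrix can be multiplied by $\lceil\sqrt D\rceil$ vectors in $O(D^\theta)$ operations.

| Matrix multiplication | Previous exponent $\omega$ | New exponent $\theta$ |
|---|---|---|
| classical | $3$ | $2.5$ |
| any square algorithm | $\omega$ | $1+\omega/2$ |
| Alman et al. [1, Tab. 1] | $2.372$ | $2.043$ |
| recent preprints [22, 24, 2] | any $\omega>2.25$ | any $\theta>2$ |

The last entry is the case $(a,b,c)=(1,1,\tfrac12)$ of [2, Thm. 1.2]. By that theorem, over every field, the rectangular exponent $\omega(a,b,c)$ equals $a+b$ when $a\ge b\ge c$ and $c(a+b)\le ab$.

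Call $\mathcal I$ *curvilinear* if its quotient algebra is generated by one element over the algebraic closure $\bar{\mathbb K}$. This covers all ideals in shape position and all radical ideals over perfect fields. It is customary to reach shape position by adjoining a random linear form as a new variable (see, e.g., [9, Sec. 2.2]). We adjoin a constant number $r$ of them. For $c\in\mathbb K^{r\times n}$, let
$$\mathcal I_c=\mathcal I+\Big\langle z_j-\sum_i c_{ji}x_i \;\Big|\; 1\le j\le r\Big\rangle\subseteq\mathbb K[x_1,\dots,x_n,z_1,\dots,z_r],$$
with variables ordered as $x_1\succ\dots\succ x_n\succ z_1\succ\dots\succ z_r$.

Throughout, $\varepsilon>0$ is fixed and $r$ is the smallest even integer with $r\ge1+6/\varepsilon$. The constants and logarithmic factors hidden in $O$ and $\tilde O$ may depend on $\varepsilon$. A *Las Vegas* algorithm returns Fail with probability at most $1/2$, and otherwise returns the correct answer.

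**Theorem 1.1.** *Let $\mathcal I$ be curvilinear, of degree $D$ and regularity $\delta$. Assume that $\mathbb K$ has characteristic zero or greater than $\delta$. There is a nonzero polynomial $\Phi$ of degree at most $3D^3$ with the following property. If $c\in\mathbb K^{r\times n}$ satisfies $\Phi(c)\neq0$, then $\mathcal I_c$ is in shape position, and a Las Vegas algorithm computes its reduced lexicographic basis from its reduced DRL basis using*
$$\tilde O\big(n\,\delta^{\,r^2+r+4}\,D^{\theta+\varepsilon}\big)$$
*operations in $\mathbb K$.*

When the multiplication matrices are known, we need neither new variables nor an assumption on the field. Let $\mathcal B$ be a monomial basis of the quotient that is closed under division. For each $i$, it splits into $t_i$ maximal chains $s,x_is,x_i^2s,\dots$, the longest of which has $\delta_i$ elements. Set
$$\sigma=\max_i\ t_i\delta_i/D .$$
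This compares the longest chain with the average one. One has $\sigma=1$ if $\mathcal B$ is a box, and $\sigma\le\delta$ if $\mathcal B$ comes from a degree-refining order.

**Theorem 1.2.** *Let $\mathbb K$ be any field and let $\mathcal I$ be in shape position. Given $\mathcal B$ and the matrices of multiplication by $x_1,\dots,x_n$ on $\mathcal B$, a Las Vegas algorithm computes the reduced lexicographic basis of $\mathcal I$ using $\tilde O(n^2\sigma D^{\theta+\varepsilon})$ operations in $\mathbb K$.*

**Corollary 1.3.** *Under the assumptions of either theorem, and within the same cost, one obtains the whole HNF of the matrix $P$ attached to the last variable (see Section 4.1).*

In Theorem 1.1, the dense representation of $P$ has at least $tD\ge D^2/\delta$ coefficients. Thus, for $n,\delta\in D^{o(1)}$ and $\theta$ close to $2$, the cost is almost linear in the size of this matrix.

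The gain is asymptotic, and we make no claim about practical speed. The results do not cover ideals that are not curvilinear, and they give no improvement when $\delta$ (respectively $\sigma$) is large. In particular, they complement the bivariate result of [4] rather than contain it.

**Method and related work.** We project the solutions to a space of constant dimension $r$. There, about $D$ moments can be computed with about $\sqrt D$ matrix-vector products, grouped in few rounds. They define a multi-Hankel matrix, which can be applied to a vector in almost linear time. A few systems with this matrix give rewriting rules, with which one multiplication by the last variable also takes almost linear time. The difficulty is to prove that these moments suffice for *every* curvilinear ideal. The projected points can be far from generic, since they may lie on varieties of small degree or have high multiplicities.

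Several ingredients are classical.

- Baby steps and giant steps for power projection go back to Brent and Kung [7] and Shoup [23]. Bostan, Salvy and Schost [6] used them to get parametrizations in $O(n2^nD^{5/2})$ operations from the multiplication table, and our last step uses their formulas.
- Multi-Hankel matrices are a standard tool for finding relations [3], and we solve our systems by Wiedemann's method [26, 19]. Villard [25] used structured projections to accelerate block Krylov methods.
- We differentiate with respect to the coefficients of a generic linear form. This is Kronecker's device, as used in [16].

Finally, the solvers of [16, 17] start from equations rather than from a Gröbner basis, and reach almost quadratic costs on generic complete intersections. Their cost is governed by the degrees of intermediate varieties or by the Bézout bound, which may be much larger than $D$.

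**Outline.** Section 2 proves the spanning property of generic projections. Section 3 derives from it an algorithm which only needs products of blocks of vectors. Section 4 supplies these products and proves the three statements above.

## 2 Generic projections of curvilinear algebras

### 2.1 Preliminaries: finite algebras

Let $\mathcal A$ be a commutative $\mathbb K$-algebra of dimension $D$, with a fixed basis. Elements are written as row vectors and linear forms as column vectors. For $a\in\mathcal A$ and a form $\lambda$, we write $a\cdot\lambda$ for the form $v\mapsto\lambda(av)$.

For a field extension $\mathbb L$, we set $\mathcal A_{\mathbb L}=\mathbb L\otimes\mathcal A$. A derivation of $\mathbb L$ that vanishes on the base field acts on coordinates, and this defines a derivation of $\mathcal A_{\mathbb L}$. The algebra is *curvilinear* if $\mathcal A_{\bar{\mathbb K}}\simeq\bar{\mathbb K}[X]/\langle\mu\rangle$ for some $\mu$.

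Let $E\ge1$, let $z$ be a tuple of elements of $\mathcal A$, and let $w=(w_1,\dots,w_E)\in\mathcal A^E$. We denote by $\mathrm{Kry}(z,w)$ the matrix whose rows are the elements
$$z^\alpha w_k,\qquad |\alpha|\le E,\quad 1\le k\le E .$$
We say that $z$ is *$E$-spanning* if this matrix has rank $D$ when the coordinates of the $w_k$ are indeterminates. Appending elements to $z$ preserves this property.

Fix $g\ge1$ and let $e$ be the least integer with $\binom{e+g}{g}>D$. Then
$$1\le e\le\min(D,\ gD^{1/g}),\tag{1}$$
where the last bound holds because more than $D$ monomials in $g$ variables have all their exponents at most $D^{1/g}$. The goal of this section is the next result.

**Proposition 2.1.** *Let $\mathcal A$ be curvilinear, and spanned by the monomials of degree at most $d$ in some elements $y_1,\dots,y_s$, where $d\ge1$. Let $E=de$. There is a nonzero polynomial $\Phi_0$ over $\mathbb K$, of degree at most $DE$, with the following property. If $c\in\mathbb K^{g\times s}$ satisfies $\Phi_0(c)\ne0$, then the elements $z_j=\sum_ic_{ji}y_i$, for $1\le j\le g$, form an $E$-spanning tuple.*

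### 2.2 A lower bound on the Hilbert function

Until the end of this section, the $c_{ji}$ are indeterminates, $\mathbb L=\bar{\mathbb K}(c)$, and $\partial_{ji}=\partial/\partial c_{ji}$. For $f\in\mathbb L[Z_1,\dots,Z_g]$, we write $\partial_{ji}f$ for the polynomial obtained by differentiating the coefficients of $f$.

**Lemma 2.2.** *Let $\mathcal C=\bar{\mathbb K}[X]/\langle\mu\rangle$, with $1\le\deg\mu\le D$, be spanned by the monomials of degree at most $d$ in $y_1,\dots,y_s$. Let $z_j=\sum_ic_{ji}y_i$, and let $\Lambda\subseteq\mathcal C_{\mathbb L}$ be the $\mathbb L$-span of the $z^\alpha$ with $|\alpha|\le de$. Then $de\cdot\dim\Lambda\ge\deg\mu$.*

*Proof.* Let $\eta=\dim\Lambda$. For a polynomial $\nu$, write $\nu_\xi$ for the multiplicity of $\xi\in\bar{\mathbb K}$ as a root of $\nu$. Define
$$\bar\mu=\prod_\xi(X-\xi)^{\lceil\mu_\xi/d\rceil}.$$
It divides $\mu$ and has degree at least $\deg(\mu)/d$.

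> *Claim.* Let $0\le k\le e$ and let $\nu$ be a monic divisor of $\bar\mu$. If $f(z)\in\nu\mathcal C_{\mathbb L}$ for some nonzero $f\in\mathbb L[Z]$ of degree at most $k$, then $\deg\nu\le k\eta$.

By definition of $e$, some nonzero $f$ of degree at most $e$ satisfies $f(z)=0$. The claim then gives $\deg\bar\mu\le e\eta$, which proves the lemma.

We prove the claim by induction on $k$. Fix a degree-refining monomial order. Among the nonzero $f$ with $f(z)\in\nu\mathcal C_{\mathbb L}$, take a monic one with the least leading monomial. It has degree at most $k$. If it is constant, then $\nu=1$; this covers $k=0$.

Suppose that $f$ is not constant. Since $\nu\in\bar{\mathbb K}[X]$, each $\partial_{ji}$ maps $\nu\mathcal C_{\mathbb L}$ into itself. Applying it to $f(z)$ gives
$$(\partial_{ji}f)(z)+y_i\,\frac{\partial f}{\partial Z_j}(z)\ \in\ \nu\mathcal C_{\mathbb L}\qquad\text{for all } i,j.\tag{2}$$

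*Case 1: $\partial f/\partial Z_j\neq0$ for some $j$.* Let $u\in\mathbb L[X]$ represent $(\partial f/\partial Z_j)(z)$, and let $\gamma=\gcd(u,\nu)$. As a monic divisor of $\nu$, it lies in $\bar{\mathbb K}[X]$. The induction hypothesis, applied to $\gamma$ and $\partial f/\partial Z_j$, gives $\deg\gamma\le(k-1)\eta$. It remains to show that $\deg\nu-\deg\gamma\le\eta$.

Set $q_i=-(\partial_{ji}f)(z)$. By (2), $q_i\equiv uy_i$ modulo $\nu$. Since $\gamma$ divides both $u$ and $\nu$, expanding the product shows that, for $0\le l\le d$,
$$u^{d-l}q_{i_1}\cdots q_{i_l}\equiv u^d\,y_{i_1}\cdots y_{i_l}\pmod{\nu\gamma^{d-1}\mathcal C_{\mathbb L}}.$$
The left-hand side is the value at $z$ of a polynomial of degree at most $de$, so it lies in $\Lambda$. The products $y_{i_1}\cdots y_{i_l}$ span $\mathcal C_{\mathbb L}$. Hence
$$u^d\mathcal C_{\mathbb L}\subseteq\Lambda+\nu\gamma^{d-1}\mathcal C_{\mathbb L}.\tag{3}$$

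Let $\Xi=\{\xi\mid\gamma_\xi<\nu_\xi\}$ and $\pi=\prod_{\xi\in\Xi}(X-\xi)^{\nu_\xi+(d-1)\gamma_\xi}$. For $\xi\in\Xi$ we have $\nu_\xi-1<\mu_\xi/d$, and so
$$\pi_\xi\le d(\nu_\xi-1)+1\le\mu_\xi .$$
Thus $\pi$ divides both $\mu$ and $\nu\gamma^{d-1}$. By (3), the image of $\Lambda$ in $\mathbb L[X]/\langle\pi\rangle$ contains the ideal generated by $u^d$. For $\xi\in\Xi$ we have $u_\xi=\gamma_\xi$, so this ideal has dimension
$$\sum_{\xi\in\Xi}(\pi_\xi-d\gamma_\xi)=\sum_{\xi\in\Xi}(\nu_\xi-\gamma_\xi)=\deg\nu-\deg\gamma .$$
This is at most $\eta$, as required.

*Case 2: $\partial f/\partial Z_j=0$ for all $j$.* Then the characteristic is some $p>0$, and it divides all exponents in $f$. By (2), $(\partial_{ji}f)(z)\in\nu\mathcal C_{\mathbb L}$. Since $f$ is monic, all monomials of $\partial_{ji}f$ are smaller than the leading monomial of $f$. By minimality, $\partial_{ji}f=0$ for all $i,j$.

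The coefficients of $f$ are therefore rational functions of the $c_{ji}^p$ over $\bar{\mathbb K}$, that is, $p$th powers in $\mathbb L$. So $f=\tilde f^{\,p}$ with $\deg\tilde f\le k/p<k$. From $\tilde f(z)^p\in\nu\mathcal C_{\mathbb L}$ we get $\tilde f(z)\in\tilde\nu\mathcal C_{\mathbb L}$, where $\tilde\nu=\prod_\xi(X-\xi)^{\lceil\nu_\xi/p\rceil}$. By induction,
$$\deg\nu\le p\deg\tilde\nu\le p\lfloor k/p\rfloor\eta\le k\eta .\qquad\square$$

### 2.3 Spanning the whole algebra; proof of Proposition 2.1

Lemma 2.2 applies to every nonzero quotient of $\mathcal A_{\bar{\mathbb K}}=\bar{\mathbb K}[X]/\langle\mu\rangle$. We conclude by a second differentiation, in the spirit of Flanders' argument on spaces of matrices of bounded rank [13].

Let $a_1,\dots,a_D$ be the basis of $\mathcal A$. Set $w_k=\sum_iw_{ki}a_i$ with new indeterminates $w_{ki}$, and let $\mathbb F=\mathbb L(w)$. Let $U\subseteq\mathcal A_{\mathbb F}$ be the row space of $\mathrm{Kry}(z,w)$, and suppose that $U\ne\mathcal A_{\mathbb F}$.

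The sum of all ideals contained in $U$ is generated by a nonconstant monic divisor $\mu'$ of $\mu$, which lies in $\bar{\mathbb K}[X]$. Let $\mathcal C=\bar{\mathbb K}[X]/\langle\mu'\rangle$. The image $U'$ of $U$ in $\mathcal C_{\mathbb F}$ is a proper subspace which contains no nonzero ideal. Let $b_1,\dots,b_\eta$ be a basis of the space $\Lambda\subseteq\mathcal C_{\mathbb L}$ of Lemma 2.2. The $E\eta$ elements $b_lw_k$ span $U'$, and we show that they are independent.

Suppose that $\sum_{k,l}\phi_{kl}b_lw_k=0$ with $\phi_{kl}\in\mathbb F$. Differentiating with respect to $w_{ki}$ gives
$$a_i\sum_l\phi_{kl}b_l=-\sum_{k',l}\frac{\partial\phi_{k'l}}{\partial w_{ki}}\,b_lw_{k'}\ \in U' .$$
This holds for all $i$, so $U'$ contains the ideal generated by $\sum_l\phi_{kl}b_l$. This element is therefore zero, and all $\phi_{kl}$ vanish.

By Lemma 2.2, $\dim U'=E\eta\ge\deg\mu'$, which contradicts $U'\neq\mathcal C_{\mathbb F}$. Hence some $D\times D$ minor of $\mathrm{Kry}(z,w)$ is nonzero. It lies in $\mathbb K[c,w]$ and has degree at most $DE$ in $c$. View it as a polynomial in $w$, and take for $\Phi_0$ any of its nonzero coefficients. $\square$

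## 3 Computing a univariate representation

In this section we are given $z=(z_1,\dots,z_r)\in\mathcal A^r$ and an integer $E\ge1$. We seek the minimal polynomial of $z_r$, and expressions of some given elements as polynomials in $z_r$.

### 3.1 Preliminaries: block products and black box systems

An element $a\in\mathcal A$ has *block cost* $\tau$ if $\tau$ operations suffice to multiply by $a$ any $\lceil\sqrt D\rceil$ elements of $\mathcal A$, and likewise any $\lceil\sqrt D\rceil$ linear forms. We assume that each $z_j$ has block cost $\tau\ge D^2$. We set
$$\Gamma=rE,\qquad N=(\Gamma+1)^r,\qquad\rho=N/D,$$
and assume that $N\ge D$. Note that $ND\le\rho\tau$ and $N^2\le\rho^2\tau$.

We use two known results. First, polynomials in $r$ variables of degree $O(\Gamma)$ can be multiplied in $\tilde O(N)$ operations, by Kronecker substitution [8, 15].

Second, consider a consistent, possibly singular, linear system of size $M\times M$. A solution can be found with probability at least $1/2$ using $\tilde O(M)$ products of the matrix by a vector and $\tilde O(M^2)$ further operations [26, 19]. The random choices are made in a large enough subset of $\mathbb K$, of cardinality $M^{O(1)}$.

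If $\mathbb K$ is too small for our random choices, we compute in an extension of logarithmic degree. This only affects logarithmic factors. The output is unique, so it has coefficients in $\mathbb K$.

### 3.2 Moments by baby steps and giant steps

**Lemma 3.1.** *Let $v\in\mathcal A$. Each of the following tasks takes $O(E\rho\tau)$ operations:*

1. *given a form $\lambda$, compute $\lambda(z^\alpha v)$ for all $\alpha\in\{0,\dots,\Gamma\}^r$;*
2. *given $f\in\mathbb K[Z_1,\dots,Z_r]$ of degree at most $\Gamma$, compute $f(z)v$.*

*Proof.* Split $z$ into two halves $z'$ and $z''$. There are $\sqrt N$ elements $z'^{\beta}v$ with $\beta\in\{0,\dots,\Gamma\}^{r/2}$. To compute them, start from $\{v\}$ and, for each variable in turn, multiply the family obtained so far $\Gamma$ times in succession by that variable. This makes $r\Gamma/2$ rounds, each on at most $\sqrt N$ vectors, for a cost of $O(E\sqrt\rho\,\tau)$.

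For the first task, compute the $\sqrt N$ forms $z''^{\beta}\cdot\lambda$ in the same way. The required values are then $N$ dot products, which cost $O(ND)$.

For the second, write $f=\sum_\beta f_\beta(Z')Z''^{\beta}$. The $\sqrt N$ elements $f_\beta(z')v$ are linear combinations of known vectors, and cost $O(ND)$ in total. Then apply Horner's rule to one variable of $z''$ at a time. This again makes $r\Gamma/2$ rounds on at most $\sqrt N$ vectors. $\square$

### 3.3 Multi-Hankel systems and rewriting

Fix elements $w_1,\dots,w_E\in\mathcal A$ and forms $\lambda_1,\dots,\lambda_E$. We assume that the *moments*
$$\lambda_l(z^\alpha w_k),\qquad|\alpha|\le\Gamma,\quad1\le k,l\le E,\tag{4}$$
are known. Let $\mathcal P_j$ be the space of vectors in $\mathbb K[Z_1,\dots,Z_r]^E$ of total degree at most $j$. For such a vector $f$, and for $v\in\mathcal A$, define
$$\mathrm{ev}(f)=\sum_kf_k(z)w_k,\qquad \mathrm{pr}(v)=\big(\lambda_l(z^\alpha v)\big)_{|\alpha|\le E,\ 1\le l\le E}.$$

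**Lemma 3.2.** *There is a procedure $\mathsf{Lift}(v)$ which uses $\tilde O(E^3\rho^2\tau)$ operations, and returns either Fail or some $f\in\mathcal P_E$ with $\mathrm{ev}(f)=v$. If $\mathrm{ev}(\mathcal P_E)=\mathcal A$ and $\mathrm{pr}$ is injective, it fails with probability at most $1/2$.*

*Proof.* The map $\mathrm{pr}\circ\mathrm{ev}$ on $\mathcal P_E$ has a square matrix $H$ of size at most $EN$. Its entries are the values $\lambda_l(z^{\alpha+\beta}w_k)$ with $|\alpha|,|\beta|\le E$, which are known since $2E\le\Gamma$. The entry $(\alpha,l)$ of $\mathrm{pr}(\mathrm{ev}(f))$ is the coefficient of $Z^\alpha$ in
$$\sum_k f_k(Z_1^{-1},\dots,Z_r^{-1})\sum_{|\beta|\le2E}\lambda_l(z^\beta w_k)Z^\beta .$$
So $H$ can be applied to a vector in $\tilde O(E^2N)$ operations.

The procedure has three steps. It computes $\mathrm{pr}(v)$. It runs the black box solver on the system $\mathrm{pr}(\mathrm{ev}(f))=\mathrm{pr}(v)$. It then computes $\mathrm{ev}(f)$, and returns $f$ only if this equals $v$. The first and last steps cost $O(E^2\rho\tau)$ by Lemma 3.1, and the solver costs $\tilde O(E^3N^2)$.

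If $\mathrm{ev}(\mathcal P_E)=\mathcal A$, the system is consistent. If $\mathrm{pr}$ is injective, each of its solutions passes the final test. $\square$

Once $rE$ suitable elements have been lifted, multiplication by $z_r$ no longer needs any block product.

**Lemma 3.3.** *Suppose that we know $p_{jk}\in\mathcal P_E$ with $\mathrm{ev}(p_{jk})=z_j^{E+1}w_k$, for all $j$ and $k$. Given $f\in\mathcal P_\Gamma$, one can compute $\lambda_1(z_r^i\,\mathrm{ev}(f))$ for $0\le i<2D$ using $\tilde O(E^2\rho\tau)$ operations.*

*Proof.* Every monomial of degree $\Gamma+1=rE+1$ is divisible by some $Z_j^{E+1}$. With $\mathbf e_k$ the $k$th unit vector, we can thus write
$$Z_rf=f'+\sum_{j,k}q_{jk}Z_j^{E+1}\mathbf e_k,$$
where $f'\in\mathcal P_\Gamma$ and the $q_{jk}$ are polynomials of degree at most $\Gamma-E$. The vector
$$f^+=f'+\sum_{j,k}q_{jk}\,p_{jk}$$
lies in $\mathcal P_\Gamma$ and satisfies $\mathrm{ev}(f^+)=z_r\,\mathrm{ev}(f)$. Computing it takes $rE^2$ polynomial products, hence $\tilde O(E^2N)$ operations.

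The value $\lambda_1(\mathrm{ev}(f))$ is a dot product of the coefficients of $f$ with moments from (4). Repeating both steps $2D$ times costs $\tilde O(E^2ND)$. $\square$

The rules $p_{jk}$ need not form a Gröbner basis. We only use that they preserve the value of $\mathrm{ev}$ and keep the degree bounded.

### 3.4 Main algorithm

> **Algorithm 1** $\mathsf{Parametrize}(z,E,v_1,\dots,v_m)$
>
> **Input:** elements $z_1,\dots,z_r$, through their block products; an integer $E$ with $N\ge D$; the coordinates of $v_0=1$ and of $v_1,\dots,v_m\in\mathcal A$, where $m\ge1$.
>
> **Output:** Fail, or the minimal polynomial $\mu$ of $z_r$, of degree $D$, together with $h_1,\dots,h_m\in\mathbb K[Y]$ of degree less than $D$ such that $v_i=h_i(z_r)$.
>
> 1. Choose the coordinates of $w_1,\dots,w_E$ and $\lambda_1,\dots,\lambda_E$ independently and uniformly in a set $\mathcal S\subseteq\mathbb K$ with $\#\mathcal S\ge12D$.
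> 2. Compute the moments (4) and the elements $z_j^{E+1}w_k$.
> 3. Set $p_{jk}\gets\mathsf{Lift}(z_j^{E+1}w_k)$ for all $j,k$, and $f^{(i)}\gets\mathsf{Lift}(v_i)$ for $0\le i\le m$. Try each call up to $\lceil\log_2(4(rE+m+1))\rceil$ times, and return Fail if one of them never succeeds.
> 4. For $0\le i\le m$, apply Lemma 3.3 to $f^{(i)}$ to get the first $2D$ terms of $S_i=\sum_{k\ge0}\lambda_1(z_r^kv_i)Y^{-k-1}$.
> 5. Compute the minimal polynomial $\mu$ of the sequence of coefficients of $S_0$. If $\deg\mu<D$, return Fail.
> 6. For $0\le i\le m$, let $\nu_i$ be the polynomial part of $\mu S_i$. Return $\mu$ and $h_i=\nu_i/\nu_0\bmod\mu$ for $1\le i\le m$.

**Proposition 3.4.** *Algorithm 1 uses $\tilde O(mE^4\rho^2\tau)$ operations, and any output other than Fail is correct. If $z$ is $E$-spanning and $\mathcal A=\mathbb K[z_r]$, it fails with probability at most $1/2$.*

*Proof.* **Probability.** Since $z$ is $E$-spanning, some $D\times D$ minor of $\mathrm{Kry}(z,w)$ is a nonzero polynomial of degree $D$ in the coordinates of $w$. By the Schwartz–Zippel lemma, $\mathrm{ev}(\mathcal P_E)\ne\mathcal A$ has probability at most $D/\#\mathcal S$.

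Let $\lambda_0$ be the form that extracts the coefficient of $z_r^{D-1}$ on the basis $1,z_r,\dots,z_r^{D-1}$. The map $a\mapsto a\cdot\lambda_0$ is a bijection from $\mathcal A$ to its dual. Write $\lambda_l=w'_l\cdot\lambda_0$, so that $w'$ is an invertible linear function of the coordinates of the $\lambda_l$. The map $\mathrm{pr}$ is injective exactly when $\mathrm{Kry}(z,w')$ has rank $D$. This also fails with probability at most $D/\#\mathcal S$.

A polynomial $q$ annihilates the sequence $(\lambda_1(z_r^k))_k$ exactly when $q(z_r)w_1'=0$. So Step 5 succeeds if $w_1'$ is a unit. The determinant of multiplication by $w_1'$ is a nonzero polynomial of degree $D$, so this fails with probability at most $D/\#\mathcal S$.

These three bad events have total probability at most $1/4$. If none occurs, Step 3 fails with probability at most $1/4$, by Lemma 3.2.

**Correctness.** The results of $\mathsf{Lift}$ are checked, so Step 4 computes the true terms of the $S_i$. Their coefficient sequences are annihilated by the minimal polynomial of $z_r$, whose degree is at most $D$. Hence $2D$ terms determine $\mu$.

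If $\deg\mu=D$, then $\mu$ is the minimal polynomial of $z_r$, and $\mathcal A=\mathbb K[z_r]$. We then have $S_i=\nu_i/\mu$, and $\nu_0$ is coprime with $\mu$ by minimality. Write $v_i=h(z_r)$. Then $hS_0-S_i$ is a polynomial, so $h\nu_0\equiv\nu_i\pmod\mu$.

**Complexity bound.** Step 2 costs $O(E^3\rho\tau)$ by Lemma 3.1. Step 3 costs $\tilde O((E+m)E^3\rho^2\tau)$ by Lemma 3.2. Step 4 costs $\tilde O(mE^2\rho\tau)$ by Lemma 3.3. Steps 5 and 6 cost $\tilde O(mD)$ [15]. $\square$

We will take $z_1,\dots,z_{r-1}$ from Proposition 2.1, with $g=r-1$ and $E=de$. In that case $N\ge\binom{e+g}{g}>D$. By (1), we have $E\in O(dD^{1/g})$, and therefore $\rho\in O(d^rD^{1/g})$. Since $6/g\le\varepsilon$, Algorithm 1 then costs
$$\tilde O\big(m\,d^{\,2r+4}\,D^{\varepsilon}\,\tau\big).\tag{5}$$

## 4 Change of monomial order

We now let $\mathcal A=\mathbb K[x_1,\dots,x_n]/\mathcal I$. It remains to find spanning tuples of small block cost.

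### 4.1 Preliminaries: staircases and polynomial matrices

The *staircase* of an ideal, for a given monomial order, is the set of monomials that are not leading monomials of its elements. It is a basis of the quotient and is closed under division.

Let $\mathcal B$ be any monomial basis closed under division, and let $x$ be one of the variables. Let $s_1=1,s_2,\dots,s_t$ be the elements of $\mathcal B$ not divisible by $x$. Let $\ell_j$ be the least integer with $x^{\ell_j}s_j\notin\mathcal B$, so that $\sum_j\ell_j=D$. Each element of $\mathcal A$ has a unique expression $\sum_jf_j(x)s_j$ with $\deg f_j<\ell_j$, and we represent it by the row vector $(f_j)_j$.

Let $C$ be the matrix whose $j$th row represents $x^{\ell_j}s_j$, and set
$$\Delta=\operatorname{diag}(x^{\ell_1},\dots,x^{\ell_t}),\qquad P=\Delta-C .$$
The rows of $P$ lie in the kernel of the surjection $\mathbb K[x]^{1\times t}\to\mathcal A$ given by $f\mapsto\sum_jf_js_j$. Since $\deg\det P=D$, they form a basis of this kernel. When $x$ is the last variable, $P$ is the matrix of [5].

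### 4.2 From a Gröbner basis; proof of Theorem 1.1

The quotient by $\mathcal I_c$ is $\mathcal A$, with $z_j=\sum_ic_{ji}x_i$. Let $\mathcal G$ be the reduced DRL basis of $\mathcal I_c$ and let $\mathcal B$ be its staircase. As the $z_j$ are linear forms, the largest degree in $\mathcal B$ is $\delta-1$, and the elements of $\mathcal G$ have degree at most $\delta$. We use the following stability property, which depends only on $\mathcal B$.

> $\mathcal H_{\rm st}$: if $u$ is the leading monomial of an element of $\mathcal G$, if $z_j$ divides $u$, and if $v\succ z_j$ is a variable, then $vu/z_j\notin\mathcal B$.

The next lemma is a variant of Galligo's theorem [14] in which only the last $r$ coordinates are generic.

**Lemma 4.1.** *Assume that the characteristic is zero or greater than $\delta$. There is a nonzero polynomial $\Phi_1$ of degree at most $D\delta$ such that $\Phi_1(c)\ne0$ implies $\mathcal H_{\rm st}$.*

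*Proof.* First let the $c_{ji}$ be indeterminates, and work over $\mathbb K(c)$. Let $f\in\mathcal G$ have leading monomial $u$, and let $z_j$ and $v$ be as in $\mathcal H_{\rm st}$. Define a derivation by
$$\partial=\frac{\partial}{\partial c_{ji}}\ \text{ if }v=x_i,\qquad\partial=\sum_ic_{li}\frac{\partial}{\partial c_{ji}}\ \text{ if }v=z_l .$$
On $\mathcal A_{\mathbb K(c)}$, it sends $z_j$ to $v$ and all other variables to zero. Applying it to the relation $f=0$ shows that
$$\partial f+v\,\frac{\partial f}{\partial z_j}\in\mathcal I_c,$$
where $\partial f$ is obtained by differentiating the coefficients. The exponent of $z_j$ in $u$ is between $1$ and $\delta$, so it is nonzero in $\mathbb K$. Since $vu/z_j\succ u$, the above polynomial has leading monomial $vu/z_j$. Thus $\mathcal H_{\rm st}$ holds for the generic staircase $\mathcal B$.

Let $\Phi_1\in\mathbb K[c]$ be the determinant of the coordinates of $\mathcal B$ on a fixed basis of $\mathcal A$. It is nonzero and has degree at most $D\delta$. By Cramer's rule, for each monomial $u\notin\mathcal B$, the element $\Phi_1u$ is a combination of smaller monomials of $\mathcal B$ with coefficients in $\mathbb K[c]$.

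Now specialize $c$ to a point where $\Phi_1$ does not vanish. These relations show that the new staircase is contained in $\mathcal B$. Both have $D$ elements, so they are equal. $\square$

Under $\mathcal H_{\rm st}$, the matrix of multiplication by $z_r$ can be read from $\mathcal G$. For the other $z_j$ we do not compute the matrix, but only apply it.

**Lemma 4.2.** *Assume $\mathcal H_{\rm st}$. Given $\mathcal G$, each $z_j$ has block cost $O(\delta^{r(r-1)}D^\theta)$ on the basis $\mathcal B$.*

*Proof.* Let $s\in\mathcal B$ with $z_js\notin\mathcal B$. Write $z_js=uq$, where $u$ is a leading monomial of $\mathcal G$ and $q$ is a monomial. If $z_j$ divided $q$, then $u$ would divide $s$. So $z_j$ does not divide $q$, and it divides $u$. If a variable $v\succ z_j$ divided $q$, then $vu/z_j$ would divide $s$, against $\mathcal H_{\rm st}$. Hence $q$ is a monomial in $z_{j+1},\dots,z_r$, of degree less than $\delta$. When $z_js\in\mathcal B$, set $u=z_js$ and $q=1$. In both cases, the coordinates of $u$ are known from $\mathcal G$.

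Fix one such factorization for each $s$. Let $T_{j,q}$ be the $D\times D$ matrix whose row $s$ contains the coordinates of $u$ if the chosen cofactor is $q$, and is zero otherwise. With $M_a$ the matrix of multiplication by $a$, we have
$$M_{z_j}=\sum_qT_{j,q}\,M_q .$$
The sum has at most $\delta^{r-1}$ terms. Each $M_q$ is a product of at most $\delta-1$ matrices $M_{z_l}$ with $l>j$.

Let $\kappa_j$ be the number of products by explicit matrices needed to apply $M_{z_j}$ in this way, on either side. Then $\kappa_r=1$, and for $j<r$,
$$\kappa_j\le\delta^{r-1}\big(1+(\delta-1)\max_{l>j}\kappa_l\big)\le\delta^r\max_{l>j}\kappa_l .$$
So $\kappa_j\le\delta^{r(r-1)}$. On $\lceil\sqrt D\rceil$ vectors, each such product costs $O(D^\theta)$. $\square$

*Proof of Theorem 1.1.* Let $\Phi_0$ be given by Proposition 2.1 for the elements $x_1,\dots,x_n$, with $d=\delta$ and $g=r-1$. Let $\Phi_1$ be given by Lemma 4.1. Let $\Phi_2$ be the determinant of the coordinates of $1,z_r,\dots,z_r^{D-1}$, a polynomial in $c$ of degree at most $D^2$.

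We check that $\Phi_2\neq0$. An element generates $\mathcal A_{\bar{\mathbb K}}=\bar{\mathbb K}[X]/\langle\mu\rangle$ if it takes distinct values at the roots of $\mu$ and has nonzero derivative at each multiple root. For $z_r$, each of these finitely many conditions is the nonvanishing of a linear form in $c$. None of these forms is zero, because $x_1,\dots,x_n$ generate the algebra.

Set $\Phi=\Phi_0\Phi_1\Phi_2$. Since $\delta\le D$ and $e\le D$, it has degree at most $3D^3$. Suppose that $\Phi(c)\ne0$. Then $\mathcal A=\mathbb K[z_r]$, so $\mathcal I_c$ is in shape position. Moreover, $\mathcal H_{\rm st}$ holds and $(z_1,\dots,z_r)$ is $\delta e$-spanning.

Run Algorithm 1 with $E=\delta e$, taking for the $v_i$ the $n+r-1$ variables other than $z_r$. Each of them is either in $\mathcal B$ or a leading monomial of $\mathcal G$, so its coordinates are known. By Proposition 3.4, this is a Las Vegas algorithm for the lexicographic basis. The cost follows from (5), with $d=\delta$ and with $\tau$ given by Lemma 4.2. $\square$

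### 4.3 From multiplication matrices; proof of Theorem 1.2

When all variables are available, we use sums of univariate polynomials instead of linear forms. This makes the parameter $d$ logarithmic.

**Lemma 4.3.** *Given the matrix of multiplication by $x_i$, any $a\in\mathbb K[x_i]$ of degree at most $\delta_i$ has block cost $\tilde O(\sigma D^\theta)$.*

*Proof.* Use the notation of Section 4.1 with $x=x_i$ and $t=t_i$. We have $P=(\mathrm I_t-U)\Delta$, where $U=C\Delta^{-1}$ is a polynomial in $x^{-1}$ of degree at most $\delta_i$ with no constant term.

Let $f$ represent an element $v$, and let $q$ be the polynomial part of $afP^{-1}=af\Delta^{-1}(\mathrm I_t-U)^{-1}$. The $j$th entry of
$$af-qP=(afP^{-1}-q)(\mathrm I_t-U)\Delta$$
has degree less than $\ell_j$, so this vector represents $av$.

For a form $\lambda$, let $S$ be the column vector with entries $\sum_{k\ge0}\lambda(x^ks_j)x^{-k-1}$. The polynomial part $S'$ of $\Delta S$ lists the coordinates of $\lambda$. Since the rows of $P$ are relations, $PS$ is a polynomial vector. It is therefore the polynomial part of $(\mathrm I_t-U)S'$. Expanding $\Delta S=(\mathrm I_t-U)^{-1}PS$ to $2\delta_i$ terms gives $\lambda(x^ks_j)$ for $k<\ell_j+\delta_i$. Multiplying each entry by $a$ then gives the coordinates of $a\cdot\lambda$.

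In both cases, we need $O(1)$ polynomial products of degree $O(\delta_i)$ and one series division by $\mathrm I_t-U$ to precision $O(\delta_i)$. The division is done recursively: find the first half of the quotient, subtract its contribution with one product, then find the second half.

With fast polynomial multiplication [8], the total for a block of vectors amounts to $\tilde O(\delta_i)$ products of a constant $t\times t$ matrix by $\lceil\sqrt D\rceil$ vectors. Each costs $O(t^\theta\sqrt{D/t})$, which is in $O(tD^{\theta-1})$. The bound follows from $t\delta_i\le\sigma D$. $\square$

*Proof of Theorem 1.2.* A monomial of $\mathcal B$ that involves $l$ variables has at least $2^l$ divisors, all in $\mathcal B$. Hence $\mathcal A$ is spanned by the products of at most $d=\lfloor\log_2D\rfloor$ elements of the family
$$(x_i^k)_{1\le i\le n,\ 1\le k\le\delta_i}.$$
Apply Proposition 2.1 to this family, with $g=r-1$ and $E=de$. Choose the coefficients $c$ at random in a set of cardinality $2DE$. The resulting tuple $(z_1,\dots,z_{r-1})$ is $E$-spanning with probability at least $1/2$.

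Set $z_r=x_n$, which generates $\mathcal A$ since $\mathcal I$ is in shape position. Each $z_j$ is a sum of at most $n$ univariate polynomials as in Lemma 4.3, so it has block cost $\tilde O(n\sigma D^\theta)$.

Run Algorithm 1 with $v_i=x_i$ for $1\le i\le n$. By (5), this costs $\tilde O(n^2\sigma D^{\theta+\varepsilon})$. It never returns a wrong answer, and it succeeds with probability at least $1/4$. Three independent attempts bring the probability of failure below $1/2$. $\square$

### 4.4 Recovering the HNF; proof of Corollary 1.3

Use the notation of Section 4.1, with $x$ the last variable. The lexicographic basis expresses every variable as a polynomial in $x$ modulo $\mu$. Each $s_j\ne1$ is the product of a variable and another $s_k$. So $t-1$ products modulo $\mu$, costing $\tilde O(tD)$ in total, give polynomials $b_j$ of degree less than $D$ with $s_j=b_j(x)$ in $\mathcal A$. The matrix
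$$\begin{bmatrix}\mu&&&\\-b_2&1&&\\\vdots&&\ddots&\\-b_t&&&1\end{bmatrix}$$
is in Hermite normal form. Its rows lie in the row module of $P$, and its determinant has degree $D=\deg\det P$. It is therefore the HNF of $P$. $\square$
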